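# Affine Estimators Are Wasserstein Minimax for Conditional Value-at-Risk and for No Other Coherent Risk Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Taha and Bitar compute affine estimators that minimize the worst-case conditional value-at-risk (CVaR) of the squared error over a type-2 Wasserstein ball. We ask for which risk measures the restriction to affine estimators is lossless when the nominal distribution is elliptical. Among law-invariant coherent risk measures with finite worst-case risk, the answer is exactly the CVaR family. For CVaR we construct an explicit saddle point over all measurable estimators, and show that changing the risk level is equivalent to changing the radius. For every other spectral risk measure, affine estimators are strictly suboptimal at every correlated, nondegenerate Gaussian nominal distribution and every positive radius. We also determine the largest suboptimality ratio of affine estimators within a factor of five, for every coherent risk measure. This ratio can be arbitrarily large for mixtures of the mean and a CVaR, although it equals one for each of the two alone.

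## I. Introduction

A forecaster who is concerned about large errors must decide how to weigh them against typical ones. The CVaR of the squared error is one choice. Mixtures of the mean and the CVaR are another, and they are attractive when everyday accuracy also matters. If signal and observation have a known Gaussian law, the choice has no effect on the design: the affine conditional mean is optimal for all of these criteria.

When the law is only known to lie in a Wasserstein ball, it is natural to keep the affine structure, since it makes the problem finite-dimensional. Al Taha and Bitar [1] do so for the CVaR. We show that their pairing of criterion and estimator class is exceptional. Around an elliptical distribution, affine estimators lose nothing under CVaR, and no other law-invariant coherent risk measure has this property.

*Related Work:* Without ambiguity, optimality of the Gaussian conditional mean for general error criteria goes back to Anderson [2] and Sherman [3]. Under Wasserstein ambiguity, affine estimators are known to be minimax for the mean squared error (MSE). This was shown for Gaussian nominal distributions in [4] and for linear measurement models with elliptical nominal distributions in [5]. Those proofs reduce the problem to means and covariances, which do not determine the CVaR. The semidefinite program (SDP) of [1] treats CVaR at finitely supported nominal distributions and optimizes within the affine class. Wu, Li and Mao [6] characterize the losses for which Wasserstein robustness is equivalent to norm regularization. Their characterization concerns scalar affine rules and does not compare them with nonlinear ones.

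Our saddle point uses the splitting of a random vector along the positive and negative subspaces of an indefinite quadratic form. Kramkov and Sîrbu [7] used this splitting to solve a backward martingale transport problem for Gaussian laws. CVaR has previously been characterized through portfolio axioms [8] and through Bayes risk [9]. We are not aware of an earlier characterization through the form of minimax estimators.

*Summary of Contributions:* We extend the optimality of affine estimators from the MSE to CVaR at every level. The optimal estimator and a least favorable distribution are given by an eigendecomposition depending on one scalar parameter. We then prove two converses, one for each Gaussian instance under a spectral risk measure and one for the whole class of coherent risk measures. Finally, we identify a single number that determines the cost of the affine restriction up to a universal constant.

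*Organization:* Section II states the problem, and Section III contains the results. Section IV works out two examples, and Section V concludes. The proofs are collected in the appendix.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|X\|_j:=(\mathbb E\|X\|^j)^{1/j}$ for a random vector $X$. The quantile function of a random variable $L$ is $Q_L$, and $1_T$ is the indicator of an event $T$. Couplings that share a marginal are glued without further comment.

## II. Problem Formulation

Let $z=(x,y)\in\mathbb R^n\times\mathbb R^m$ have nominal distribution $P_0$, and let $d:=n+m$. The signal $x$ is to be estimated from the observation $y$. For a radius $r>0$, the ambiguity set is
$$\mathcal P:=\{P: W_2(P,P_0)\le r\}.$$
It consists of the laws of random vectors $v=(v_x,v_y)$ that can be coupled with $z$ so that $\|v-z\|_2\le r$.

**Definition 1.** The distribution $P_0$ is *elliptical* if $z=\mu+\Sigma^{1/2}\xi$, where $\Sigma\succ0$, the law of $\xi$ is invariant under orthogonal maps, $\mathbb E[\xi\xi^\top]=I_d$, and $\xi\ne0$ almost surely.

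Translating $x$ and $y$ does not affect our results, so we take $\mu=0$.

**Definition 2.** A *spectrum* is a nondecreasing function $\varphi:(0,1)\to\mathbb R_+$ with integral one. Spectra that agree almost everywhere are identified. The associated *spectral risk measure* of a loss $L\geq0$ is $\rho_\varphi(L):=\int_0^1\varphi(u)Q_L(u)\,du$. A *coherent risk measure* is a functional $\rho=\sup_{\varphi\in\Phi}\rho_\varphi$, where $\Phi$ is a nonempty set of spectra.

By Kusuoka's representation [10], [11], these are the usual law-invariant coherent risk measures, extended from bounded losses by monotone convergence. For $\alpha\in(0,1]$, the spectrum $\alpha^{-1}1_{(1-\alpha,1)}$ gives $\mathrm{CVaR}^\alpha$. In particular, $\mathrm{CVaR}^1$ is the mean.

For a Borel estimator $\psi:\mathbb R^m\to\mathbb R^n$, let $\ell_\psi(v):=\|v_x-\psi(v_y)\|^2$, and define
$$\mathcal R(\psi):=\sup_{v\sim P\in\mathcal P}\rho(\ell_\psi(v)),\qquad V:=\inf_{\psi\text{ Borel}}\mathcal R(\psi),\qquad V_{\rm aff}:=\inf_{\psi\text{ affine}}\mathcal R(\psi).$$
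The problem studied in [1] is $V_{\rm aff}$ with $\rho=\mathrm{CVaR}^\alpha$.

**Assumption 1.** The constant $M:=\sup_{\varphi\in\Phi}\sup_u\varphi(u)$ is finite.

This assumption is in force throughout, and it excludes only trivial problems. Indeed, on an event of probability $\eta$, one can move $x$ a distance $r/\sqrt\eta$ away from $\psi(y)$. Letting $\eta\downarrow0$ shows that $\mathcal R(\psi)\ge Mr^2$ for every $\psi$.

The *price of affine estimation* under $\rho$ is
$$\Pi(\rho):=\sup\ V_{\rm aff}/V,$$
where the supremum is over all dimensions $n,m$, all elliptical $P_0$, and all $r>0$.

## III. Optimality of Affine Estimators

### A. A Saddle Point for CVaR

For $\gamma>1$, let
$$J_\gamma:=\operatorname{diag}\Big(\frac{\gamma}{\gamma-1}I_n,\ -\gamma I_m\Big).$$
The matrix $\Sigma^{1/2}J_\gamma\Sigma^{1/2}$ has $n$ positive and $m$ negative eigenvalues. Let $E_\gamma$ be the orthogonal projector onto its positive spectral subspace, and split $z$ into
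$$z_+=(x_+,y_+):=\Sigma^{1/2}E_\gamma\xi,\qquad z_-=(x_-,y_-):=z-z_+ .$$
The form $J_\gamma$ is negative definite on the $m$-dimensional subspace $\Sigma^{1/2}\ker E_\gamma$. This subspace therefore contains no nonzero vector $(x,0)$, so it is the graph $\{(A_\gamma y,y):y\in\mathbb R^m\}$ of a matrix $A_\gamma$. Define
$$\psi_\gamma(y):=A_\gamma y,\qquad q_\gamma:=z_+^\top J_\gamma z_+\ge0,\qquad c_\gamma:=\frac{\|x_+\|^2}{(\gamma-1)^2}+\|y_+\|^2 .$$
The law of $q_\gamma$ has no atoms (see Appendix A). Let $T_\gamma$ be the event of probability $\alpha$ on which $q_\gamma$ is largest.

**Theorem 1 (Saddle point).** *Let $P_0$ be elliptical, $r>0$, and $\rho=\mathrm{CVaR}^\alpha$ with $\alpha\in(0,1]$. The equation*
$$\mathbb E[c_\gamma1_{T_\gamma}]=r^2\tag{1}$$
*has a solution $\gamma>1$. For any solution,*
$$V=V_{\rm aff}=\mathcal R(\psi_\gamma)=\mathrm{CVaR}^\alpha(q_\gamma)+\gamma r^2/\alpha,$$
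*and $\psi_\gamma$ is the unique optimal affine estimator. A least favorable distribution is the law of*
$$v^\star:=z+1_{T_\gamma}\Big(\frac{x_+}{\gamma-1},\ -y_+\Big).\tag{2}$$

The adversary moves only the tail event, and on that event it erases $y_+$ from the observation. The level $\alpha$ enters the estimator only through the choice of $\gamma$, which has the following consequence.

**Corollary 1 (Risk level and radius).** *For elliptical $P_0$, the optimal affine CVaR estimator at $(\alpha,r)$ is the optimal affine MSE estimator at radius $\bar r:=(\mathbb E c_\gamma)^{1/2}\ge r$, where $\gamma$ solves (1). As $r$ varies, every level $\alpha$ produces the same family $\{\psi_\gamma:\gamma>1\}$. If $n=1$, then*
$$\bar r=r\big/\sqrt{\alpha\,\mathrm{CVaR}^\alpha(\xi_1^2)}.\tag{3}$$

The experiments in [1] find that robust CVaR estimators outperform robust MSE estimators even when both radii are tuned. Corollary 1 shows that such a gain requires a non-elliptical nominal distribution, such as the empirical one used there.

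Theorem 1 also compares the SDP of [1] with all nonlinear estimators when the data are close to elliptical.

**Corollary 2.** *Let $\rho=\mathrm{CVaR}^\alpha$, and let $P_0$ be any distribution within $W_2$-distance $\delta<r$ of an elliptical distribution. Then $V_{\rm aff}\le\big(\frac{r+\delta}{r-\delta}\big)^2V$.*

### B. Other Risk Measures

For spectral risk measures, any one correlated Gaussian instance is enough to single out CVaR.

**Theorem 2 (Gaussian instances).** *Let $\rho$ be spectral, let $P_0$ be Gaussian with $\Sigma\succ0$ and $\mathbb E[xy^\top]\ne0$, and let $r>0$. Then $V_{\rm aff}=V$ if and only if $\rho=\mathrm{CVaR}^\alpha$ for some $\alpha\in(0,1]$.*

The intuition is as follows. The adversary displaces an outcome more strongly when the spectrum gives it more weight. An affine estimator is minimax only if, wherever the weight is positive, this displacement exactly cancels the dependence of the observation on the error. A single gain matrix can achieve this for only one positive weight, and the spectra with only one positive value are those of CVaR.

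For general coherent risk measures, define
$$\beta(\rho):=\sup_{\varphi\in\Phi}\int_{1-1/M}^1\varphi(u)\,du\in(0,1].$$
This is the risk of a unit loss that occurs with probability $1/M$.

**Theorem 3 (Price of affine estimation).** *Let $\rho$ be a coherent risk measure.*

1. *$\Pi(\rho)=1$ if and only if $\rho=\mathrm{CVaR}^\alpha$ for some $\alpha\in(0,1]$.*
2. *In all cases,*
$$\frac1{5\beta(\rho)}\le\Pi(\rho)\le\frac1{\beta(\rho)}.\tag{4}$$

*The estimator of Theorem 1 at level $\alpha=1/M$ has worst-case risk at most $V/\beta(\rho)$. The lower bound in (4) holds even if the supremum defining $\Pi(\rho)$ is restricted to Gaussian distributions.*

## IV. Examples

*A Scalar Gaussian Signal:* Let $P_0$ be Gaussian with $n=1$, and take the level $\alpha=0.01$ used in [1]. Then $\alpha\,\mathrm{CVaR}^\alpha(\xi_1^2)\approx0.0845$. By (3), the minimax CVaR estimator at radius $r$ is the minimax MSE estimator at radius $\bar r\approx3.44\,r$, for every $\Sigma$ and $m$.

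*Mean–CVaR Mixtures:* Let $\rho=(1-\lambda)\mathbb E+\lambda\,\mathrm{CVaR}^\alpha$ with $\alpha<1$. At a correlated Gaussian nominal distribution, affine estimators are minimax for $\lambda=0$ and $\lambda=1$. By Theorem 2, they are minimax for no $\lambda$ in between. Here
$$M=1-\lambda+\lambda/\alpha,\qquad\beta(\rho)=\lambda+(1-\lambda)/M.$$
For $\alpha=\lambda^2$, Theorem 3 gives $1/(10\lambda)\le\Pi(\rho)\le1/\lambda$.

Unbounded ratios already occur with $n=m=1$. Keep $\alpha=\lambda^2$, let $x,g$ be independent standard Gaussians, and set $y=\delta(x+\delta g)$ and $r=\delta(\sqrt\lambda+\delta)$. Let $\psi$ clip $y/\delta$ to $[-\tau,\tau]$, where $\tau=2\sqrt{\log(1/\lambda)}$. Appendix D shows that
$$\liminf_{\delta\downarrow0}V_{\rm aff}\ge\frac12,\qquad\limsup_{\delta\downarrow0}\mathcal R(\psi)\le\lambda\big(6+32\log(1/\lambda)\big).\tag{5}$$
An affine estimator can guard against rare large displacements only by shrinking every forecast. Clipping guards against them while leaving typical forecasts unchanged.

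## V. Conclusion

Over Wasserstein balls with elliptical centers, minimax optimality of affine estimators characterizes CVaR among law-invariant coherent risk measures. Under CVaR, the optimal estimator is a robust MSE estimator with a larger radius. Under any coherent risk measure, the price of affine estimation is of order $1/\beta(\rho)$. We have not determined its exact value, nor the rate at which it approaches one as $\beta(\rho)\uparrow1$.

## Appendix: Deferred Proofs

We use the following standard facts.

**(F1)** Let $u$ be uniform on $(0,1)$ and let $\varphi$ be a bounded spectrum. Then $\rho_\varphi(L)$ is the maximum of $\mathbb E[WL]$ over all couplings in which $W$ has the law of $\varphi(u)$. For integrable $L$, the maximum is attained exactly by the comonotone coupling. Two comonotone variables are 1-Lipschitz functions of their sum. See [11].

**(F2)** By (F1), $N(X):=\rho(\|X\|^2)^{1/2}$ is a supremum of weighted $L^2$ seminorms. It satisfies the triangle inequality, and $\|X\|_2\le N(X)\le\sqrt M\|X\|_2$.

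**(F3)** If two laws have finite second moments and the first has a density, then in their optimal coupling for a positive definite quadratic cost, the second variable is a function of the first [12].

### A. Proof of Theorem 1 and Its Corollaries

The proof has three steps. We bound the risk of $\psi_\gamma$, solve (1), and show that no estimator does better against (2).

*Step 1 (Upper bound):* For $a\in\mathbb R^n$ and $\gamma>1$,
$$\max_{v_x}\big\{\|v_x-a\|^2-\gamma\|v_x-x\|^2\big\}=\frac\gamma{\gamma-1}\|x-a\|^2.$$
Given $v$, put $g:=(A_\gamma v_y,v_y)$. The vector $z_--g$ belongs to $\Sigma^{1/2}\ker E_\gamma$, so it is $J_\gamma$-orthogonal to $z_+$. Hence
$$\begin{aligned}\ell_{\psi_\gamma}(v)-\gamma\|v-z\|^2&\le(z-g)^\top J_\gamma(z-g)\\&=q_\gamma+(z_--g)^\top J_\gamma(z_--g)\le q_\gamma.\end{aligned}\tag{6}$$
CVaR is monotone and subadditive, and $\mathrm{CVaR}^\alpha(L)\le\mathbb E[L]/\alpha$ for $L\ge0$. Therefore
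$$\mathcal R(\psi_\gamma)\le\mathrm{CVaR}^\alpha(q_\gamma)+\gamma r^2/\alpha\qquad\text{for all }\gamma>1.\tag{7}$$

*Step 2 (Solving the scalar equation):* Conditionally on $\|\xi\|$, the vector $\xi$ is uniform on a sphere, on which $q_\gamma$ is a nonconstant polynomial. Thus $q_\gamma$ has no atoms.

The projector $E_\gamma$ is continuous in $\gamma$ because $\Sigma^{1/2}J_\gamma\Sigma^{1/2}$ is nonsingular. If $\gamma_j\to\gamma$, then $q_{\gamma_j}\to q_\gamma$ pointwise, and the distribution functions converge uniformly because their limit is continuous. Hence $1_{T_{\gamma_j}}\to1_{T_\gamma}$ almost surely. By dominated convergence, the left side of (1) is continuous in $\gamma$.

We have $q_\gamma\le\gamma(\gamma-1)c_\gamma$, and (6) with $v=z$ gives $q_\gamma\ge\ell_{\psi_\gamma}(z)$. Consequently
$$\mathbb E[c_\gamma1_{T_\gamma}]\ge\frac{\alpha\,\mathbb E q_\gamma}{\gamma(\gamma-1)}\ge\frac{\alpha\min_A\mathbb E\|x-Ay\|^2}{\gamma(\gamma-1)},$$
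which tends to infinity as $\gamma\downarrow1$, since $\Sigma\succ0$. On the other hand, $q_\gamma\ge0$ gives $\|y_+\|^2\le\|x_+\|^2/(\gamma-1)$. Thus $\mathbb E c_\gamma\le\gamma(\gamma-1)^{-2}\operatorname{tr}\Sigma$, which tends to zero as $\gamma\to\infty$. So (1) has a solution.

*Step 3 (Lower bound):* Fix a solution $\gamma$ and write $T=T_\gamma$. By (1), $\|v^\star-z\|_2=r$. On $T$,
$$v_y^\star=y_-,\qquad v_x^\star-A_\gamma v_y^\star=\frac{\gamma x_+}{\gamma-1},\qquad\Big\|\frac{\gamma x_+}{\gamma-1}\Big\|^2=q_\gamma+\gamma c_\gamma.$$
The reflection $\xi\mapsto(I-2E_\gamma)\xi$ preserves the law of $\xi$. It changes the sign of $z_+$ and fixes $z_-$ and $T$. Averaging over this reflection and using the parallelogram identity gives, for every Borel $\psi$,
$$\begin{aligned}\mathrm{CVaR}^\alpha(\ell_\psi(v^\star))&\ge\alpha^{-1}\mathbb E[1_T\ell_\psi(v^\star)]\\&=\mathrm{CVaR}^\alpha(q_\gamma)+\gamma r^2/\alpha+\alpha^{-1}\mathbb E\big[1_T\|\psi(y_-)-A_\gamma y_-\|^2\big].\end{aligned}$$
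Together with (7), this establishes the saddle point and its value. The vector $y_-$ is a surjective linear image of $\xi$, so its law gives no mass to a proper affine subspace. The last term is therefore positive for every affine $\psi\ne\psi_\gamma$. ∎

*Proof of Corollary 1:* The same $\gamma$ solves (1) at level one and radius $\bar r$. Also, every $\gamma>1$ solves (1) at level $\alpha$ for some $r>0$. If $n=1$, then $E_\gamma$ has rank one, so $q_\gamma$ and $c_\gamma$ are positive multiples of $(a^\top\xi)^2$ for one unit vector $a$. This gives $r^2/\bar r^2=\alpha\,\mathrm{CVaR}^\alpha(\xi_1^2)$. ∎

*Proof of Corollary 2:* The set $\mathcal P$ lies between the balls of radii $r-\delta$ and $r+\delta$ around the elliptical distribution. Choose $\gamma$ by Theorem 1 for the smaller ball. Then $V\ge\mathrm{CVaR}^\alpha(q_\gamma)+\gamma(r-\delta)^2/\alpha$. By (7) for the larger ball, $V_{\rm aff}\le\mathrm{CVaR}^\alpha(q_\gamma)+\gamma(r+\delta)^2/\alpha$. The claim follows since $q_\gamma\ge0$. ∎

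### B. Proof of Theorem 2

Sufficiency follows from Theorem 1. For necessity, let $\rho=\rho_\varphi$ and suppose that $V_{\rm aff}=V$.

On affine estimators, $\mathcal R$ is finite and convex. It is also coercive, since it dominates the nominal MSE. It therefore has a minimizer $Ay+b$. By symmetry, $Ay-b$ is also a minimizer, and by convexity so is $\psi_0(y):=Ay$. Put
$$F:=[I_n,\,-A],\qquad G:=FF^\top=I_n+AA^\top.$$

Let $\mathcal K$ be the convex set of laws of triples $(t,z,v)$ such that $t$ has the law of $\varphi(u)/M$, $z\sim P_0$, and $v$ is square integrable. Thus $0\le t\le1$ and $\operatorname{ess\,sup}t=1$. Let $\mathcal K_r$ be the subset on which $\|v-z\|_2\le r$. By (F1),
$$\mathcal R(\psi)/M=\sup_{\mathcal K_r}\mathbb E[t\,\ell_\psi(v)].$$
Write $e:=Fz$, $\tilde e:=Fv$, $p:=t\tilde e$, and $V':=V/M$. We will show that $t\in\{0,1\}$ almost surely, which means that $\rho=\mathrm{CVaR}^{1/M}$. A worst-case distribution need not exist, so we first construct a substitute.

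*Step 1 (A limiting adversary):* Fix bounded continuous maps $h_1,\dots,h_j:\mathbb R^m\to\mathbb R^n$. Let $C$ be the closure of the set of vectors
$$\big(\mathbb E[t\|\tilde e\|^2],\ \mathbb E[p^\top h_1(v_y)],\ \dots,\ \mathbb E[p^\top h_j(v_y)]\big)$$
generated by $\mathcal K_r$. It is compact and convex, and its largest first coordinate is $V'$.

Suppose that $(V',0,\dots,0)\notin C$. Separate this point from the face of $C$ on which the first coordinate is $V'$. By compactness, there are $h\in\operatorname{span}\{h_i\}$ and $\eta>0$ such that $\mathbb E[p^\top h(v_y)]\ge\eta$ whenever $\mathbb E[t\|\tilde e\|^2]\ge V'-\eta$. Expanding the square gives
$$\mathcal R(\psi_0+\varepsilon h)/M\le\max\{V'-2\varepsilon\eta,\ V'-\eta+O(\varepsilon)\}+O(\varepsilon^2).$$
This is less than $V'$ for small $\varepsilon>0$, a contradiction. So $(V',0,\dots,0)\in C$.

Apply this to growing finite families of coordinate vectors multiplied by $\cos(\omega^\top y)$ or $\sin(\omega^\top y)$, with $\omega$ rational. We obtain $\pi_j\in\mathcal K_r$ such that $\mathbb E_{\pi_j}[t\|\tilde e\|^2]\to V'$ and $\mathbb E_{\pi_j}[p\exp(i\omega^\top v_y)]\to0$ for all rational $\omega$. Second moments are bounded, so a subsequence converges weakly to some $\pi\in\mathcal K_r$, and $p$ is uniformly integrable along it. By continuity in $\omega$,
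$$\mathbb E_\pi[p\exp(i\omega^\top v_y)]=0\qquad\text{for all }\omega\in\mathbb R^m.\tag{8}$$

The supremum of $\mathbb E[t\|\tilde e\|^2]$ over $\mathcal K$, subject to $\mathbb E\|v-z\|^2\le\sigma$, is a finite, concave, nondecreasing function of $\sigma\ge0$. Let $\gamma\ge0$ be a supergradient at $r^2$. Then
$$\Lambda:=\mathbb E\big[t\|Fv\|^2-\gamma\|v-z\|^2\big]\le V'-\gamma r^2\quad\text{on }\mathcal K,$$
and $\Lambda(\pi_j)$ tends to this bound.

We must have $\gamma\ge\|G\|$. Otherwise, moving $v$ along a leading right singular vector of $F$ on the event $\{t\|G\|>\gamma\}$ would make $\Lambda$ unbounded. The continuous integrand of $\Lambda$ is therefore bounded above by a constant times $\|z\|^2+\|z\|\|v-z\|$. This bound is uniformly integrable along $\pi_j$, because $z$ has a fixed law and $v-z$ is bounded in $L^2$. Thus $\Lambda(\pi)\ge\limsup_j\Lambda(\pi_j)$, so $\pi$ maximizes $\Lambda$ over $\mathcal K$. From now on we work under $\pi$.

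*Step 2 (Optimality conditions):* We vary $\pi$ in three ways.

First, square-integrable perturbations of $v$ give $v=z+F^\top p/\gamma$. Put $H:=I-G/\gamma$ and $k:=(1-t)\tilde e$. Then $0\preceq H\preceq I$, and
$$e=\big((1-t)I+tH\big)\tilde e=k+Hp,\qquad\|k\|\le\|e\|\le\|\tilde e\|.\tag{9}$$

Second, we may recouple $t$ with $(z,v)$. By (F1), $t$ and $\|\tilde e\|$ are comonotone. Since $\operatorname{ess\,sup}t=1$, for every $\eta>0$ there is $\tau<\infty$ such that
$$t>1-\eta\quad\text{almost surely on }\{\|e\|>\tau\}.\tag{10}$$

Third, $\|v-z\|^2=(\tilde e-e)^\top G^{-1}(\tilde e-e)$. Any other coupling of the laws of $e$ and $\tilde e$ lifts to $\mathcal K$ with this same cost formula: glue it to the laws of $(z,e)$ and $(t,\tilde e)$, and set $v=z+F^\top G^{-1}(\tilde e-e)$. This leaves $\mathbb E[t\|\tilde e\|^2]$ unchanged. Hence the coupling under $\pi$ is optimal for the quadratic cost. By (F3), $\tilde e$ is a function of $e$, and so is $p=\gamma G^{-1}(\tilde e-e)$.

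By Gaussian regression, $y=Be+w$ for a matrix $B$ and a Gaussian vector $w$ independent of $e$. Thus $v_y=w+\zeta$, where
$$\zeta:=Be-A^\top p/\gamma=Bk+Dp,\qquad D:=BH-A^\top/\gamma.\tag{11}$$
The pair $(p,\zeta)$ is a function of $e$, and the characteristic function of $w$ has no zeros. So (8) gives $\mathbb E[p\exp(i\omega^\top\zeta)]=0$ for all $\omega$. Equivalently,
$$\mathbb E[p\mid\zeta]=0.\tag{12}$$

*Step 3 (The matrix $D$ vanishes):* Conditioning (11) on $\zeta$ and using (12) gives $Dp=\mathbb E[Bk\mid\zeta]-Bk$. Hence
$$\|Dp\|_j\le2\|B\|\,\|k\|_j\qquad\text{for all }j\ge1.\tag{13}$$
We compare both sides as $j\to\infty$. Since $e$ is a nondegenerate Gaussian vector, $\|Ke\|_j$ has exact order $\sqrt j$ for every nonzero matrix $K$. Restricting to $\{\|e\|>\tau\}$ changes this norm by $O(1)$.

Suppose first that $H\succ0$. By (9), $\|k\|\le(1-t)\|H^{-1}\|\|e\|$, so (10) gives $\|k\|_j=o(\sqrt j)$. Since $p=H^{-1}(e-k)$, inequality (13) yields $\|DH^{-1}e\|_j=o(\sqrt j)$. Thus $D=0$.

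Suppose instead that $H$ is singular, and let $E$ be the orthogonal projector onto $\ker H$. By (9), $Ee=(1-t)E\tilde e$. So $t<1$ almost surely, and
$$Ep=\frac t{1-t}Ee,\qquad(I-E)p=H^\dagger(e-k),$$
where $H^\dagger$ is the pseudoinverse. Using $\|k\|\le\|e\|$ and (13), we obtain
$$\Big\|\frac t{1-t}DEe\Big\|_j=O(\sqrt j).$$
By (10), the factor $t/(1-t)$ exceeds any prescribed constant once $\|e\|$ is large. Hence $DE=0$, that is, $A^\top E=0$. A nonzero $a\in\ker H$ now satisfies $\gamma a=Ga=a$, so $\gamma=1$. Since $\|G\|\le\gamma$, it follows that $A=0$ and $H=0$. Again $D=0$.

*Step 4 (The spectrum has one positive value):* We have $B\ne0$. Otherwise $D=0$ would force $A=0$, and $y=w$ would be independent of $x=e$, contrary to hypothesis. By (11), $\zeta=(1-t)B\tilde e$, and (12) gives
$$0=\mathbb E[\zeta^\top Bp]=\mathbb E\big[t(1-t)\|B\tilde e\|^2\big].$$

It remains to check that $B\tilde e\ne0$ almost surely. By (9), $\tilde e\ne0$ almost surely. By (F1), $t$ and $\|\tilde e\|$ are Lipschitz functions of one real variable. On $\{B\tilde e=0\}$, formula (9) therefore places $e$ in a locally Lipschitz image of
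$$\mathbb R\times\{a\in\ker B:\|a\|=1\}.$$
This set is empty or is a manifold of dimension at most $n-1$, so its image is Lebesgue null in $\mathbb R^n$. Since $e$ has a density, $B\tilde e\ne0$ almost surely. Hence $t\in\{0,1\}$ almost surely. ∎

### C. Proof of Theorem 3

Write $\beta=\beta(\rho)$. Step 1 proves the upper bound. Step 2 introduces an auxiliary problem, which gives the lower bound in Step 3 and the characterization in Steps 4 and 5.

*Step 1 (Upper bound):* Let $\alpha=1/M$. Every $\varphi\in\Phi$ lies between $0$ and $M$ and has integral one, so $\rho_\varphi\le\mathrm{CVaR}^\alpha$. For $L\geq0$, Chebyshev's integral inequality on $(1-\alpha,1)$ gives $\rho_\varphi(L)\ge\big(\int_{1-\alpha}^1\varphi\big)\mathrm{CVaR}^\alpha(L)$. Hence
$$\beta\,\mathrm{CVaR}^\alpha(L)\le\rho(L)\le\mathrm{CVaR}^\alpha(L).$$
The estimator of Theorem 1 minimizes the worst-case $\mathrm{CVaR}^\alpha$ over all Borel estimators. Its worst-case $\rho$-risk is therefore at most $V/\beta$.

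*Step 2 (An auxiliary problem):* Given a square-integrable random vector $x\in\mathbb R^n$ and $s>0$, define
$$\mathcal L(f):=\sup_{\|\Delta\|_2\le s}N\big(x-f(x+\Delta)\big),$$
where $\Delta$ may be coupled with $x$ arbitrarily. Suppose that $\|\tilde x-x\|_2\le\delta$ and $\|\tilde y-x\|_2\le\delta$, with $\delta>0$. Let $P_0$ be the law of $(\tilde x,\delta\tilde y)$, let $r=\delta(s+\delta)$, and let $\psi(y)=f(y/\delta)$. We claim that
$$\begin{aligned}\sqrt{\mathcal R(\psi)}&\ge\mathcal L(f)-\sqrt M\,\delta&&\text{if $f$ is affine},\\\sqrt{\mathcal R(\psi)}&\le\mathcal L(f)+\sqrt M\,(3\delta+r)&&\text{if $f$ is 1-Lipschitz}.\end{aligned}\tag{14}$$
For the first inequality, $v=(\tilde x,\delta(x+\Delta))$ is admissible whenever $\|\Delta\|_2\le s$, and (F2) applies. For the second, write an admissible $v$ as $(v_x,\delta(x+\Delta'))$. Then $\|v_x-x\|_2\le\delta+r$ and $\|\Delta'\|_2\le s+2\delta$. The vector $\Delta=s\Delta'/(s+2\delta)$ satisfies $\|\Delta\|_2\le s$ and $\|\Delta-\Delta'\|_2\le2\delta$, so (F2) applies again.

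Now fix a square-integrable random variable $R>0$. Let $g_1,g_2$ be standard Gaussian vectors in $\mathbb R^n$, with $R,g_1,g_2$ independent. Set
$$x=R\frac{g_1}{\|g_1\|},\qquad(\xi',\xi'')=\sqrt2R\frac{(g_1,g_2)}{\|(g_1,g_2)\|},\qquad\tilde x=\xi',\qquad\tilde y=\xi'+\frac{\xi''}n.$$
The resulting $P_0$ is elliptical. By the law of large numbers and dominated convergence, we can take $\delta\to0$ as $n\to\infty$. If $R=1$, we may instead use $(\xi',\xi'')=(g_1,g_2)/\sqrt n$, which makes $P_0$ Gaussian. Thus (14) gives the following criterion.

> **Criterion.** Let $R$, $s$, and $a_0,b_0>0$ be independent of $n$. Suppose that, for every $n$, all affine $f$ satisfy $\mathcal L(f)^2\ge a_0$, and some 1-Lipschitz $f$ satisfies $\mathcal L(f)^2\le b_0$. Then $\Pi(\rho)\ge a_0/b_0$.

*Step 3 (Lower bound):* Let $x$ be any centered vector with $\|x\|_2=1$, and let $f(y)=Ay+b$. Take $u$ uniform on $(0,1)$ and a symmetric random sign $\sigma$, with $x,u,\sigma$ independent. Choose a unit vector $a$ with $\|Aa\|=\|A\|$, and put
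$$\Delta=\sigma s\,\eta^{-1/2}1_{\{u>1-\eta\}}\,a.$$
For $\varphi\in\Phi$, the weight $W=\varphi(u)$ in (F1) gives
$$\mathcal L(f)^2\ge\mathbb E\|x-Ax-b\|^2+s^2\|A\|^2\,\frac1\eta\int_{1-\eta}^1\varphi .$$
Letting $\eta\downarrow0$ and taking the supremum over $\varphi$ yields
$$\mathcal L(f)^2\ge(1-\|A\|)_+^2+Ms^2\|A\|^2\ge\frac{Ms^2}{1+Ms^2}.\tag{15}$$

Take $R=1$ and $s^2=4/M$, so that the last expression is $4/5$. Now let $f$ be the projection onto the unit ball. It fixes $x$, so the loss $L=\|x-f(x+\Delta)\|^2$ is at most $\min\{4,\|\Delta\|^2\}$. Thus $0\le Q_L\le4$ and $\int Q_L\le4/M$. Since each $\varphi\in\Phi$ is nonnegative and nondecreasing,
$$\int_0^1\varphi\,Q_L\le4\int_{1-1/M}^1\varphi\le4\beta.$$
The criterion gives $\Pi(\rho)\ge1/(5\beta)$, using only Gaussian nominal distributions.

*Step 4 (Losses with a unique active spectrum):* Replacing $\Phi$ by its $L^1$ closure does not change $\rho$ or $M$. By Helly's selection theorem, $\Phi$ is then sequentially compact for almost-everywhere convergence. Call a quantile function $Q$ *regular* if it is positive, strictly increasing, unbounded and integrable, and if $\max_{\varphi\in\Phi}\int\varphi Q$ has a unique maximizer.

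Regular functions are $L^1$-dense among nonnegative integrable quantile functions. To see this, enumerate the rationals of $(0,1)$ as $u_1,u_2,\dots$. Given $Q$ and $\eta>0$, consider
$$Q_\theta(u):=Q(u)-\eta\log(1-u)+\eta\sum_{j\ge1}2^{-j}\theta_j1_{\{u>u_j\}},$$
where the $\theta_j$ are independent and uniform on $(0,1)$. The value $\max_\Phi\int\varphi Q_\theta$ is convex in each $\theta_j$. By Fubini's theorem, all its partial derivatives exist for almost every $\theta$. At such a point, all maximizers have the same integral $\int_{u_j}^1\varphi$ for every $j$, so they coincide. Thus $Q_\theta$ is regular, and it is within $2\eta$ of $Q$ in $L^1$.

Fix a regular $Q$ with maximizer $\varphi$. Put $R=\sqrt{Q(u)}$ and $W=\varphi(u)$, with $u$ uniform, and construct $x$ as in Step 2. Let $a_0:=N(x)^2=\mathbb E[WR^2]$. We claim that, for each $K<\infty$,
$$N(x-\eta Y)^2\le a_0-2\eta\,\mathbb E[Wx^\top Y]+o(\eta)\qquad(\eta\downarrow0),\tag{16}$$
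uniformly over $n$ and over all $Y$ with $\|Y\|_2\le K$.

Consider any sequence of such vectors, in any dimensions, with $\eta\downarrow0$. Choose weights $W_\eta$ attaining $N(x-\eta Y)^2$ as in (F1). Expanding the square gives
$$N(x-\eta Y)^2\le a_0-2\eta\,\mathbb E[W_\eta x^\top Y]+MK^2\eta^2.$$
The same expansion and (F2) give $\mathbb E[W_\eta Q(u)]\to a_0$.

In any weak limit $(W',u)$ of $(W_\eta,u)$, the quantile function of $W'$ belongs to $\Phi$. Moreover, $\mathbb E[W'Q(u)]=a_0$, because $Q$ is integrable and almost everywhere continuous. Uniqueness of the maximizer, (F1), and strict monotonicity of $Q$ force $W'=\varphi(u)$. Since $\varphi$ is almost everywhere continuous, $W_\eta-W\to0$ in probability. The weights are bounded, so $\|(W_\eta-W)R\|_2\to0$. The Cauchy–Schwarz inequality now gives (16).

*Step 5 (Characterization):* We show that $\Pi(\rho)>1$ if the maximizer $\varphi$ in Step 4 is not a CVaR spectrum. Define
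$$\kappa:=\frac{\mathbb E[W^2R^2]}{\mathbb E[WR^2]},\qquad\Delta^\star:=-\frac W\kappa x,\qquad s:=\|\Delta^\star\|_2,\qquad y^\star:=x+\Delta^\star.$$
For affine $f(y)=Ay+b$, rotational symmetry gives
$$\mathbb E[Wx^\top f(y^\star)]=\frac{\operatorname{tr}A}n\,\mathbb E[W(1-W/\kappa)R^2]=0.$$
Hence every affine $f$ satisfies $\mathcal L(f)^2\ge\mathbb E[W\|x-f(y^\star)\|^2]\ge a_0$.

Since $\varphi$ is not a CVaR spectrum, $0<W<\sup\varphi$ with positive probability, and so $\kappa<\sup\varphi$. Choose $\tau>0$ such that $W>\kappa$ whenever $R>\tau$. Define the 1-Lipschitz map
$$h(y):=-(\|y\|-\tau)_+\frac y{\|y\|},\qquad h(0):=0.$$
If $W\le\kappa$, then $\|y^\star\|\le R\le\tau$ and $h(y^\star)=0$. If $W>\kappa$, then $y^\star$ points opposite to $x$. Therefore
$$\nu:=\mathbb E[Wx^\top h(y^\star)]=\mathbb E\big[WR\,\big((W/\kappa-1)R-\tau\big)_+\big]>0.$$
Positivity holds because $R\to\infty$ and $W\to\sup\varphi$ as $u\uparrow1$. None of $\kappa,s,\tau,\nu$ depends on $n$.

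Let $\|\Delta\|_2\le s$ and $\sigma:=\|\Delta-\Delta^\star\|_2$. Using $Wx=-\kappa\Delta^\star$ and $\mathbb E[Wx^\top y^\star]=0$, we find
$$\mathbb E[Wx^\top(x+\Delta)]=\kappa\big(s^2-\mathbb E[\Delta^\top\Delta^\star]\big)\ge\kappa\sigma^2/2.$$
Since $h$ is 1-Lipschitz,
$$\mathbb E[Wx^\top h(x+\Delta)]\ge\nu-\kappa s\sigma.$$
Set $\varepsilon:=\nu/(\kappa s^2)$ and $f_0(y):=y+\varepsilon h(y)$. Combining the two inequalities and minimizing over $\sigma$ gives
$$\mathbb E[Wx^\top f_0(x+\Delta)]\ge\varepsilon\nu-\frac{\varepsilon^2\kappa s^2}2=\frac{\varepsilon\nu}2.$$
Also $\|f_0(x+\Delta)\|_2\le(1+\varepsilon)(\|R\|_2+s)$. By (16),
$$\mathcal L(\eta f_0)^2\le a_0-\eta\varepsilon\nu+o(\eta),$$
uniformly in $n$. For small $\eta$, the map $\eta f_0$ is 1-Lipschitz, and the criterion gives $\Pi(\rho)>1$.

Finally, suppose that $\Pi(\rho)=1$. Then the maximizer at every regular $Q$ is a CVaR spectrum. Let $\alpha\ge1/M$ be the smallest level whose CVaR spectrum lies in $\Phi$; it exists by compactness. CVaR is nonincreasing in its level, so $\rho=\mathrm{CVaR}^\alpha$ at every regular $Q$. Both functionals are $M$-Lipschitz in $L^1$. By density they agree on all integrable nonnegative losses, and both are infinite on nonintegrable ones. Conversely, $\Pi(\mathrm{CVaR}^\alpha)=1$ by Theorem 1. ∎

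### D. Proof of (5)

Apply (14) with $\tilde x=x$, $\tilde y=x+\delta g$, and $s^2=\lambda$. Here $1/\lambda\le M\le2/\lambda$, so (15) gives the first bound.

Let $f$ clip to $[-\tau,\tau]$. Then
$$|x-f(x+\Delta)|\le(|x|-\tau)_++\min\{2\tau,|\Delta|\}.$$
Since $\mathbb E(|x|-\tau)_+^2\le e^{-\tau^2/2}=\lambda^2$, the first term has $N^2\le2\lambda$. Bounding the mean and CVaR parts of $\rho$ separately, the second term has $N^2\le\lambda+4\lambda\tau^2$. By (F2),
$$\mathcal L(f)^2\le2(3\lambda+4\lambda\tau^2)=\lambda\big(6+32\log(1/\lambda)\big).$$
The second bound now follows from (14). ∎
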